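# Resistant fitting by repeated least squares: how many refits are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bumping makes a least squares routine resistant by refitting it on resamples until one of them misses the outliers. For $k$ outliers this takes about $e^k$ refits, and Tibshirani and Knight suggested that adaptive resampling might need fewer. We treat the routine as a black box that exactly minimizes weighted squared error over an unknown model class, and find the minimax prediction error attainable with $B$ calls, up to absolute constants. The setting is well-specified regression with bounded responses, $n$ observations of which $k\le n/10$ are adversarial, a sub-Gaussian class of complexity $d$, and $12\log n\le\log B\le d\le n$.

Non-adaptive bumping turns out to be minimax optimal among all schemes that reweight the data. When $k\le d$ and $d/n$ is small, such schemes keep the outlier-free rate only if $\log B$ is at least of order $k$. Calls with artificial responses reduce this exponent to $k\min\{1,\sqrt{d/n}\,\log(n/k)\}$ if a single fitted model must be returned, and to $k^2\log(n/k)/n$ if fits may be averaged. All three exponents are sharp, apart from an additive term of order $\log n$. We also give a localized upper bound for convex classes with a small-ball property and symmetric errors.

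Key words and phrases: bumping, masked outliers, minimax risk, oracle complexity, resistant fitting

## 1 Introduction

Resampling is an old defence against outliers: one fits many subsets of the data and keeps the fit that does best under a resistant criterion. See Fischler & Bolles (1981) and Rousseeuw (1984), and Hawkins & Olive (2002) for a critique. Kearns & Li (1993) used the same device to protect an arbitrary learning algorithm against malicious errors.

Tibshirani & Knight (1997) developed the idea as one use of *bumping*. Its appeal is that the fitting routine need not be opened or rewritten, and that the answer, unlike a bagged one, is still a single model. They observed that about $e^k$ bootstrap samples are needed to avoid $k$ given points, so that only a few masked outliers can be handled. They then let the sampling probabilities depend on the current residuals, and in a straight-line example two or three refits sufficed. Can adaptation remove the exponential cost in general? If not, can some other use of the routine?

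Later work does not, to our knowledge, answer these questions. Median-of-means estimators resist outliers for general classes (Lecué & Lerasle (2020)), but they solve a new min-max problem. Efficient methods with dimension-free bias began with Diakonikolas et al. (2016) and Lai, Rao & Vempala (2016), and they use the structure of the model; see Klivans, Kothari & Meka (2018) for regression. The wrapper of Diakonikolas et al. (2019) needs the gradient of each observation's loss, and Shen & Sanghavi (2019) analyse iterated trimming in generalized linear models. Known computational lower bounds concern particular models, and rest on complexity conjectures or restricted families of algorithms (Hardt & Moitra (2013), Diakonikolas, Kong & Stewart (2019), Adil et al. (2026)).

In this paper we find the worst-case value of $B$ refits, for an exact least squares routine, bounded responses and a well-specified sub-Gaussian class. No choice of sampling probabilities improves the order of the error of plain bumping. Changing the *responses* does improve it, because the routine can then be asked which observations have hidden leverage. Averaging the fits improves it again.

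Some ingredients are borrowed. Hiding a spike just outside a ball is a classical way to prove oracle lower bounds (Nemirovski & Yudin (1983)), and a factor like our $\sqrt{d/\log B}$ appears in the diameter problem of Brieden et al. (2001). Controlling large subsets by enumerating small ones is familiar from Koiran & Zouzias (2014) and Ding et al. (2024).

Section 2 states the main result. Sections 3 and 4 give procedures that attain the rates, and section 5 proves the lower bounds. Section 6 treats convex models with long-tailed errors, and section 7 discusses limitations.

## 2 The refitting problem

The clean sample $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, is independent and identically distributed, with $|Y|\le1$ and $\mathrm E(Y\mid X)=f^*(X)$ for some $f^*$ in a class $\mathcal F$. We observe $z_i=(x_i,y_i)$, which equals $Z_i$ outside a set $O$ of at most $k$ indices. The outliers may depend on the clean sample, but not on the random numbers of our procedure. They are otherwise arbitrary, subject to $|y_i|\le1$. In particular $f^*(x_i)$ may be huge at an outlier, and this is what causes masking.

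Write $[u]$ for $u$ truncated to $[-1,1]$. The error of a predictor is
$$\operatorname{err}(f)=\mathrm E\{[f(X)]-f^*(X)\}^2 .$$
We say that $\mathcal F$ has *complexity $d$* if, for independent random signs $s_i$,
$$\mathrm P\Big\{\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m s_if(X_i)\Big|>\sqrt m\,(\sqrt d+v)\Big\}\le2e^{-v^2/2}\qquad(m\le n,\ v\ge0).\tag{1}$$
We assume that suprema are measurable and that least squares minima are attained.

Example 1. *Linear and subset regression.* Let $X$ be standard normal in $R^p$, and let $\mathcal F$ consist of the functions $x^T\theta$ with $|\theta|\le1$. Gaussian concentration gives (1) with $d=p$. If $\theta$ has at most $s$ non-zero entries, we may take $d$ of order $s\log(ep/s)$.

A *call* gives the black box a finite list of covariates, responses and non-negative weights. It returns a minimizer over $\mathcal F$ of the weighted squared error, with ties broken by some fixed rule.

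A procedure sees the data and the returned functions, and has unlimited computing time. It knows $n,k,d,B$ and a number $K$ such that $|f(x_i)|\le K$ for all $f\in\mathcal F$ and all $i$. The size of $K$ does not affect Theorem 1. The procedure is not told $\mathcal F$. We distinguish three scenarios:

1. *Reweighting.* Each call uses the observed data, with weights that may depend on everything seen so far. The output is any function. This covers every form of adaptive bumping.
2. *A single model.* The calls are arbitrary, and the output is one of the returned models.
3. *No restriction.* The calls and the output are arbitrary.

Let $M_j$ be the minimax value of $\mathrm E\operatorname{err}(\hat f)$ over procedures in scenario $j$ that make at most $B$ calls. The maximum is over distributions and classes satisfying (1), tie-breaking rules and outliers. Put
$$\varepsilon=k/n,\qquad L=\log(n/k),\qquad t=\log B,$$
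and assume
$$1\le k\le n/10,\qquad 12\log n\le t\le d\le n.\tag{2}$$
Unless stated otherwise, $c$, $C$ and the constants implied by $\asymp$ are positive and absolute.

**Theorem 1.** Under (2),
$$\begin{aligned}
M_1&\asymp1\wedge\Big\{\sqrt{d/n}+\sqrt{\varepsilon d/t}\Big\},\\
M_2&\asymp1\wedge\Big\{\sqrt{d/n}+\min\big(\sqrt{\varepsilon d/t},\ \varepsilon Ld/t\big)\Big\},\\
M_3&\asymp1\wedge\Big\{\sqrt{d/n}+\varepsilon\sqrt{Ld/t}\Big\}.
\end{aligned}$$
The rate $M_1$ is attained by non-adaptive bumping on subsamples, and $M_3$ by a convex combination of returned models. The lower bounds for $M_1$ and $M_3$ hold even if $\mathcal F$ is known to be convex.

One call on $m$ clean observations has error at most $C\sqrt{d/m}$. In these terms, $B$ reweighted fits make a large contaminated sample worth $(\log B)/\varepsilon$ clean observations. Unrestricted fits make it worth $(\log B)/(\varepsilon^2L)$.

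**Corollary.** Let $\gamma$ be a sufficiently large constant, $k\ge1$, and $\max(k,12\log n)\le d\le n/\gamma^4$. The least $B\ge n^{12}$ for which $M_j\le\gamma\sqrt{d/n}$ is given by Table 1, with constants depending only on $\gamma$.

Table 1: Number of calls needed to keep the outlier-free rate.

| Scenario | Order of $\log B$ |
|---|---|
| 1. Reweighting | $\log n+k$ |
| 2. A single model | $\log n+k\min\{1,\sqrt{d/n}\,\log(n/k)\}$ |
| 3. No restriction | $\log n+k^2\log(n/k)/n$ |

To obtain the table, equate the second term of each rate with $\sqrt{d/n}$. The resulting values of $t$ are at most $k\le d$, and the truncation at 1 plays no part because $\gamma\sqrt{d/n}\le1/\gamma$. For instance, if $d\ge\sqrt n$, polynomially many calls absorb order $\log n$ outliers in scenario 1 and order $\sqrt n$ in scenario 3.

## 3 Bumping with small resamples

Let $\ell_f(x,y)=(y-[f(x)])^2$. Then $0\le\ell_f\le4$ and $\operatorname{err}(f)=\mathrm E\ell_f-\mathrm E\ell_{f^*}$. For a set $I$ of indices, define on the clean sample
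$$D_I=\sup_{f\in\operatorname{conv}\mathcal F}\Big|\frac1{|I|}\sum_{i\in I}\ell_f(Z_i)-\mathrm E\ell_f\Big|.$$
Symmetrization, contraction (Ledoux & Talagrand (1991)) and (1) give $\mathrm ED_I\le C\sqrt{d/|I|}$. If at most $B$ sets $I_b$ of size $m$ are chosen independently of the data, the bounded differences inequality then gives
$$\mathrm E\max_bD_{I_b}\le C\sqrt{d/m}+C\sqrt{t/m}\le C\sqrt{d/m}.\tag{3}$$

Let $\rho(u)$ be either $u^2$ or Huber's function, which equals $u^2$ for $|u|\le2$ and $4|u|-4$ otherwise.

**Lemma 1.** Let $S\subset I$, and suppose that $f\in\operatorname{conv}\mathcal F$ satisfies $\sum_S\rho(y_i-f(x_i))\le\sum_S\rho(y_i-f^*(x_i))+\Gamma$. Then
$$\operatorname{err}(f)\le2D_I+\frac1{|I|}\Big\{4\,|I\setminus(S\setminus O)|+\sum_{i\in S\cap O}\rho(y_i-f^*(x_i))+\Gamma\Big\}.$$

Proof: We always have $\ell_f(z_i)\le\rho(y_i-f(x_i))$, with equality when $f=f^*$ and $i\notin O$. Hence $\sum_I\ell_f(Z_i)$ exceeds $\sum_I\ell_{f^*}(Z_i)$ by at most the quantity in braces. Now apply the definition of $D_I$ to both sums. $\diamondsuit$

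The bumping procedure draws $\lceil\sqrt B\rceil$ independent random subsets $I_b$ of size $m\le n/2$ and fits each by least squares. Among the fits $f_b$ it selects the one that minimizes the target criterion $R(f)=\sum_{i=1}^n\ell_f(z_i)$. An outlier changes $R$ by at most 4, so
$$\operatorname{err}(\hat f)\le\min_b\operatorname{err}(f_b)+2D_{\{1,\dots,n\}}+8\varepsilon.\tag{4}$$

One subset misses $q\le n/10$ given indices with probability at least $(1-2q/n)^m\ge e^{-4qm/n}$. Therefore
$$\mathrm P(\text{no }I_b\text{ misses the }q\text{ indices})\le\exp(-B^{1/4})\qquad\text{if }qm/n\le t/16.\tag{5}$$

Take $m=\lfloor\min\{n/2,\ t/(16\varepsilon)\}\rfloor$. By (5), some $I_b$ misses $O$ except with negligible probability. Lemma 1 with $S=I=I_b$ bounds the error of that fit by $2D_{I_b}$. Since every error is at most 4, (3) and (4) prove the upper bound for $M_1$.

## 4 Screening for hidden leverage

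### 4.1 The screening procedure

A call with unit weights and responses $\Lambda u_i$ maximizes $\sum u_if(x_i)-\sum f(x_i)^2/(2\Lambda)$. It therefore maximizes the linear function $\sum u_if(x_i)$ to within $nK^2/(2\Lambda)$, which we can make as small as we like. For a set $T$ of indices let
$$N(T)=\sup_{f\in\mathcal F}\sum_{i\in T}|f(x_i)|.$$
One call for each sign pattern on $T$ gives a value $\hat N(T)$ between $N(T)-1$ and $N(T)$.

Let $l(T)=\max T-\min T+1$, and let $\mathcal T$ consist of the non-empty sets with
$$|T|\log\{e\,l(T)/|T|\}\le t/4.$$
Non-empty subsets of members of $\mathcal T$ are again members, because $q\log(el/q)$ increases in $l$ and in $q\le l$. Since $\binom lq\le(el/q)^q$, there are at most $n^3e^{t/4}$ members, each with at most $e^{t/4}$ sign patterns. All the $\hat N(T)$ can thus be computed, in parallel, with $n^3\sqrt B\le B^{3/4}$ calls.

Call $T\in\mathcal T$ *heavy* if $\hat N(T)>8\sqrt{d|T|}$. Start with $S=\{1,\dots,n\}$. While $S$ contains a heavy set, delete from $S$ a heavy set that is minimal under inclusion.

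**Lemma 2.** With probability at least $1-2/B$, at most $4k$ indices are deleted. For every $f\in\mathcal F$, the $j$th largest value $f_{(j)}$ of $|f(x_i)|$ over the final set $S$ satisfies
$$f_{(j)}^2\le81d\Big\{\frac1j+\frac{8\log(2en/j)}t\Big\}.\tag{6}$$

Proof: On the clean sample, (1) shows that $N(T)>\sqrt{|T|}(\sqrt d+v)$ has probability at most $2^{|T|}\cdot2e^{-v^2/2}$. Take $v=2\sqrt t\le2\sqrt d$ and sum over $\mathcal T$. With probability at least $1-2/B$,
$$\sup_{f}\sum_{i\in T}|f(X_i)|\le3\sqrt{d|T|}\qquad\text{for all }T\in\mathcal T.\tag{7}$$

Assume (7), and let $T$ be a deleted set that is not contained in $O$. By minimality $T\cap O$ is not heavy, so
$$8\sqrt{d|T|}<N(T\setminus O)+N(T\cap O)\le3\sqrt{d|T|}+8\sqrt{d|T\cap O|}+1.$$
This forces $|T\cap O|>|T|/4$. The deleted sets are disjoint, and the first claim follows.

For (6), consider the $j$ indices in $S$ at which $|f(x_i)|$ is largest, and put
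$$q=\min\big\{j,\ \lfloor t/(4\log(2en/j))\rfloor\big\}\ge1.$$
List these indices in increasing order and form $\lfloor j/q\rfloor\ge j/(2q)$ successive groups of size $q$. The groups occupy disjoint intervals, so one of them, say $T$, has $l(T)\le2qn/j$. Then $T\in\mathcal T$ and $T$ is not heavy, whence $qf_{(j)}\le N(T)\le9\sqrt{dq}$. Finally $1/q$ is at most the quantity in braces in (6). $\diamondsuit$

Minimality is what makes the screen cheap. Without it, one outlier could cause the deletion of order $t$ clean points.

### 4.2 Returning a single model

After screening, apply bumping with $m=\lfloor n/2\rfloor$, fitting on the sets $I_b\cap S$. Rank the outliers in $S$ by $|f^*(x_i)|$. By (5), except with negligible probability, some $I_b$ misses those of rank at most $t/8$. By (6), the remaining outliers have
$$\sum f^*(x_i)^2\le\frac{Cd}t\sum_{j\le k}\log(2en/j)\le CkLd/t.$$
Apply Lemma 1 with squared error to $I_b\cap S\subset I_b$, and then use (3) and (4). This gives
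$$\mathrm E\operatorname{err}(\hat f)\le C\big(\sqrt{d/n}+\varepsilon Ld/t\big).$$
Using either this procedure or that of section 3, whichever has the smaller bound, proves the upper bound for $M_2$.

### 4.3 Averaging the fits

We use the following property of the Frank–Wolfe algorithm (Jaggi (2013), Theorem 1). Suppose that a convex function has a $\beta$-Lipschitz gradient on the convex hull of a set of diameter $\Delta$. Then $h$ sufficiently accurate linear optimizations over the set produce a convex combination whose value is within $C\beta\Delta^2/h$ of the infimum.

After screening, apply $n$ such steps to Huber's criterion $\sum_S\rho(y_i-f(x_i))$. Here $\beta=2$, and $\Delta^2\le Cdn$ by (6). So Lemma 1 applies with $I=\{1,\dots,n\}$ and $\Gamma=Cd$. We have $\rho(u)\le4|u|$, and (6) gives, for every $f\in\mathcal F$,
$$\sum_{i\in S\cap O}|f(x_i)|\le C\sqrt d\,\big(\sqrt k+k\sqrt{L/t}\big).\tag{8}$$
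Hence $\mathrm E\operatorname{err}(\hat f)\le C(\sqrt{d/n}+\varepsilon\sqrt{Ld/t})$, which is the upper bound for $M_3$. Each of our procedures makes fewer than $B$ calls.

## 5 Limits on any use of the black box

### 5.1 Hiding the regression function

The covariate is a factor with $D$ levels, which we call cells, so functions are vectors in $R^D$. We let $D\to\infty$ with everything else fixed. Put
$$W=\sqrt d/10,\qquad\eta=\varepsilon/10,\qquad G=\{g\in R^D:|g|\le W\},$$
where $|\cdot|$ is the Euclidean norm. Fitting $G$ is ridge regression on the factor.

Cells are independently declared *good* or *bad*, with an expected proportion $\eta+o(1)$ of bad ones. The values $f^*(x)$ are random, and are independent across cells. The clean covariate is uniform on the good cells. We discard the event, of probability $o(1)$, that fewer than half the cells are good. All functions below are bounded by $K=n$.

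In the *ideal sample*, the $x_i$ are uniform on all cells and each $y_i$ is drawn given its cell. This sample arises from a clean one by replacing each point independently, with probability equal to the proportion of bad cells. By Markov's inequality, more than $k$ replacements are needed with probability at most $0.1+o(1)$. In that case the adversary does nothing. The $x_i$ are distinct with probability $1-o(1)$.

Each class $\mathcal F$ will contain a non-random subclass $\mathcal F_0$. Fix a least squares rule for $\mathcal F_0$. The black box returns the answer of this rule whenever that answer also minimizes over $\mathcal F$. Otherwise we say that the call *exposes* $f^*$. We will show that, given an ideal sample with distinct $x_i$,
$$\mathrm P(\text{a fixed permitted call exposes }f^*)\le1/(10B).\tag{9}$$

Define the *reference run* of a procedure as its run on the ideal sample with the black box for $\mathcal F_0$. Given the sample and the random numbers, its calls are fixed. So (9) implies that the actual run coincides with the reference run with probability at least $0.8-o(1)$. A lower bound on the error of the reference run, holding with probability $1-o(1)$, then bounds the average risk and hence the minimax risk.

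We verify (1) by the following observation. Suppose that on the good cells each $f\in\mathcal F$ has the form $g+h$, where $g\in G$ and $h$ belongs to a class $\mathcal H$ that is bounded by 1 and satisfies
$$\mathrm E\sup_{\mathcal H}\Big|\sum_{i\le m}s_ih(X_i)\Big|\le\tfrac12\sqrt{md}.\tag{10}$$
If the $X_i$ are distinct, $G$ contributes $W\sqrt m$ to the supremum in (1). By bounded differences, the contribution of $\mathcal H$ exceeds its mean by $v\sqrt m$ with probability at most $e^{-v^2/2}$. The event in (1) is empty for $v>\sqrt n(W+1)$. For smaller $v$, a repeated cell has probability below $e^{-v^2/2}$ once $D$ is large. Thus (1) holds.

### 5.2 Arbitrary calls

Each cell is bad with probability $\eta$. On a good cell $f^*=\pm a$, and $y\in\{-1,1\}$ has mean $f^*$. On a bad cell $f^*=\pm M$, and $y=-\operatorname{sign}f^*$. The signs of $f^*$ are fair. Let
$$\mathcal F_0=G,\qquad\mathcal F=\operatorname{conv}(G\cup\{f^*\}).$$
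For $a\le1$, condition (10) holds with $\mathcal H=\{\lambda f^*:0\le\lambda\le1\}$.

The output $\hat f$ of the reference run is independent of $f^*$ on the unobserved cells. Each such cell is good and has $\hat f(x)f^*(x)\le0$ with probability at least $(1-\eta)/2$. Hence $\operatorname{err}(\hat f)\ge a^2/3$ with probability $1-o(1)$. It remains to see how large $a$ can be under (9).

For a given call, let $g_0$ be the answer for $G$, and let $u\in R^D$ be the negative gradient of the criterion at $g_0$. Optimality gives $u^Tg_0=W|u|$. If $u^Tf^*\le W|u|$, then $u^T(f-g_0)\le0$ on all of $\mathcal F$, so $g_0$ is a minimizer over $\mathcal F$. Exposure therefore requires
$$u^Tf^*>W|u|.\tag{11}$$

Given the sample, the coordinates of $f^*$ remain independent. Those at unobserved cells have mean zero. By sign symmetry, the variables $\zeta_i=y_if^*(x_i)$ are independent of the responses, and they have mean $\mu=(1-\eta)a^2-\eta M$. For a small constant $c_0$ choose
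$$a^2=c_0\min\big\{1,\ \sqrt{d/n}+\varepsilon\sqrt{Ld/t}\big\},\qquad M=\min\big\{(1-\eta)a^2/\eta,\ 10c_0\sqrt{Ld/t}\big\}.$$
Then $0\le\mu\le c_0\sqrt{d/n}$, so the conditional mean of $u^Tf^*$ is at most $W|u|/2$.

For independent variables $V_x$ with sub-Gaussian ($\psi_2$) norms at most $\psi$,
$$\mathrm P\Big\{\sum u_x(V_x-\mathrm EV_x)>s|u|\Big\}\le2\exp(-cs^2/\psi^2);\tag{12}$$
see Vershynin (2018), section 2.6. The indicator of an event of probability $\pi$ has $\psi_2$ norm $\{\log(1+1/\pi)\}^{-1/2}$. The coordinates of $f^*$ therefore have $\psi^2\le C(a^2+M^2/L)\le Cc_0d/t$. So (11) has probability at most $2\exp(-ct/c_0)$, and (9) holds for small $c_0$.

This proves the lower bound for $M_3$. It also supplies the term $\sqrt{d/n}$ for $M_1$ and $M_2$.

### 5.3 Adaptive bumping

Use the same construction with
$$a^2=c_0\min\{1,\sqrt{\varepsilon d/t}\},\qquad M=a^2/\eta.$$
A call now reweights the observed data. So $u$ vanishes at unobserved cells, and $u(x_i)=2w_i\{y_i-g_0(x_i)\}$.

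We claim that $b_i=y_iu(x_i)$ is non-negative. If $u\ne0$ then $g_0=Wu/|u|$. Thus $b_i<0$ would give $y_ig_0(x_i)<0$, and then $b_i=2w_i\{1-y_ig_0(x_i)\}\ge0$, a contradiction.

Consequently $u^Tf^*=\sum b_i\zeta_i$ has non-negative coefficients, and only the upper tail of $\zeta_i$ matters. Let $\beta_i$ indicate that $x_i$ is bad. Apply Hoeffding's lemma on the good cells, and then the inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$. For $s\ge0$ this gives
$$\mathrm Ee^{s\zeta_i}\le e^{s^2a^2/2}\,\mathrm E\exp\{sa^2(1-\beta_i/\eta)\}\le\exp\{s^2(a^2+a^4/\eta)/2\}.$$
Since $a^2+a^4/\eta\le11c_0d/t$, Chernoff's bound shows that (11) has probability at most $\exp(-ct/c_0)$. This proves (9) and the lower bound for $M_1$.

The argument shows why weights are a weak tool. They can only pull the fit towards the observed responses, while the leverage of these outliers lies in the opposite direction.

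### 5.4 A single model

Put $\nu=\varepsilon d/t$, and define
$$\Delta=c_0\min\{1,\sqrt\nu,\nu L\},\qquad p=\min\{1,\max(1/L,\sqrt\nu)\},\qquad\alpha^2=\Delta/p,$$
$$\pi=\eta/p,\qquad M^2=4\alpha^2/\pi,\qquad J=\lceil W^2/\Delta\rceil.$$
Then $\alpha^2\le c_0$, $p\Delta\le c_0\nu$ and $\pi\le\eta L\le\sqrt\varepsilon/10$. It follows that
$$\log(1/\pi)\ge L/2,\qquad M^2\le40c_0Ld/t,\qquad\pi J\ge ct/c_0,\qquad\alpha^2J\ge W^2.\tag{13}$$

Fix a set $A$ of $\lceil pD\rceil$ cells. Each cell of $A$ is bad with probability $\pi$, and all other cells are good. Let $f^*=0$ on good cells and $f^*=\pm M$, with fair signs, on bad ones. All responses are zero, so the ideal sample is independent of $f^*$. Take
$$\mathcal F_0=\{g\pm\alpha1_{A\setminus T}:\ g\in G,\ T\subset A,\ |T|\le J\},\qquad\mathcal F=\mathcal F_0\cup\{f^*\}.$$

Under the clean distribution, $A$ has probability at most $3p$. Applying the Cauchy–Schwarz inequality to the sum over $T$, we bound the left side of (10) by
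$$\alpha\sqrt m+\alpha\sqrt{3pmJ}\le(\alpha+\sqrt6\,W)\sqrt m.$$
So (10) holds. Each member of $\mathcal F_0$ has absolute value at least $\alpha/2$ on all but $J+4W^2/\alpha^2$ cells of $A$. With probability $1-o(1)$, all members therefore have error at least $\Delta/10$. The reference run must return one of them, so it suffices to prove (9).

Up to a constant, the criterion of any call is $Q(f)=\sum_xw_x(z_x-f_x)^2$. Let $T$ consist of the $J$ cells of $A$ with the largest weights, and let $w_0$ be the smallest weight in $T$. If $w_0=0$ and $\sum_{w_x>0}z_x^2\le W^2$, then some member of $\mathcal F_0$ has $Q=0$ and there is no exposure.

Otherwise put $\omega_x=w_x/(w_x+\lambda)$, where $\lambda>0$ is the smallest number with $\lambda\ge w_0$ and $|\omega z|\le W$. Products are taken coordinatewise. At least one of these two constraints holds with equality.

The functions $f_\pm=\omega z\pm\alpha1_{A\setminus T}$ belong to $\mathcal F_0$. We have $w(1-\omega)=\lambda\omega$ everywhere, and $w\le2\lambda\omega$ on $A\setminus T$. Hence
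$$\frac{Q(f_+)+Q(f_-)}2\le\lambda\sum\omega(1-\omega)z^2+2\lambda\alpha^2\sum_{A\setminus T}\omega,\qquad Q(f^*)\ge\lambda\sum\omega(z-f^*)^2.$$
Exposure makes $Q(f^*)$ smaller than both $Q(f_+)$ and $Q(f_-)$, and so implies
$$2\sum\omega zf^*>|\omega z|^2+\sum\omega f^{*2}-2\alpha^2\sum_{A\setminus T}\omega.\tag{14}$$

Let $\omega_0=w_0/(w_0+\lambda)$. If $\omega_0>0$, the sum of $\min(\omega_x/\omega_0,1)$ over the bad cells has independent terms in $[0,1]$ and mean $\pi(J+\sum_{A\setminus T}\omega/\omega_0)$. By Chernoff's bound it is at least half its mean, except with probability $e^{-\pi J/8}$. In that case
$$\sum\omega f^{*2}\ge2\alpha^2\Big(J\omega_0+\sum_{A\setminus T}\omega\Big).$$
This inequality is trivial if $\omega_0=0$.

The right side of (14) is then at least $|\omega z|^2+2\alpha^2J\omega_0$. Either $|\omega z|=W$ or $\omega_0=1/2$, so by (13) it is at least $W^2$. But $|\omega z|\le W$, and the coordinates of $f^*$ are centred with $\psi^2\le2M^2/L\le80c_0d/t$. By (12) and (13), exposure has probability at most $3\exp(-ct/c_0)$. This proves (9) and the lower bound for $M_2$, and completes the proof of Theorem 1. $\diamondsuit$

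## 6 Convex models and long-tailed errors

Theorem 1 uses a global measure of complexity. For a convex class the screen can be localized, which gives faster rates and needs no moments of the errors. In this section the responses, clean or outlying, may be unbounded. Write $\|h\|^2=\mathrm Eh(X)^2$.

**Theorem 2.** Let $\mathcal F$ be convex, assume (2), and suppose that

(a) $Y=f^*(X)+\xi$ with $f^*\in\mathcal F$, where $\xi$ is symmetric about zero and independent of $X$, and $\mathrm P(|\xi|\le\sigma)\ge1/2$;

(b) for some $\kappa>0$, $\mathrm P\{|h(X)|\ge\kappa\|h\|\}\ge\kappa$ for all $h\in\mathcal F-\mathcal F$;

(c) for some $r>0$, the class $\{h/r:h\in\mathcal F-\mathcal F,\ \|h\|\le r\}$ satisfies (1).

Put $\delta=\sqrt{d/n}+\varepsilon\sqrt{Ld/t}$. There is a constant $c(\kappa)>0$ such that, if $\delta\le c(\kappa)\,r/(\sigma+r)$, a procedure knowing $\sigma,\kappa,r$ returns $\hat f\in\mathcal F$ with $\|\hat f-f^*\|<r$ with probability at least $0.9$. It uses artificial responses, and its number of calls is at most $B$ times a polynomial in $n$, $1/\kappa$ and $K/r$.

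The proof is in the Appendix. For linear regression as in Example 1, with $d=p$, the theorem gives $\|\hat f-f^*\|\le C\sigma\delta$ whenever $\sigma>0$ and $\delta$ is small. If $p/n$ is small, this requires $\log B$ of order $\varepsilon^2Lp$, subject to (2). Drawing $p$ clean points at random requires an exponent of order $\varepsilon p$.

## 7 Some further issues

### 7.1 When adaptation works

Section 5.3 does not conflict with the experiment of Tibshirani and Knight. Their outliers have ordinary covariates and their model is a straight line, so the residuals carry information about the outliers. Our lower bounds are worst cases over unknown classes and tie-breaking rules. They use a model flexible enough to memorize small resamples. They say nothing about the running time of an algorithm designed for one known class.

### 7.2 What is not covered

The upper bounds assume exact minimization, so they do not apply as they stand to greedy tree growing or to gradient training of a network. We have not treated $B<n^{12}$, although the exponent 12 was chosen only for convenience. We claim no matching lower bound under the assumptions of Theorem 2.

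## Appendix: proof of Theorem 2

Constants here may depend on $\kappa$. Let $H=\mathcal F-\mathcal F$, $H_r=\{h\in H:\|h\|\le r\}$ and $\tau=\sigma+r$. Let $\rho(u)$ equal $u^2$ for $|u|\le\tau$ and $2\tau|u|-\tau^2$ otherwise. Since $\varepsilon\le\delta$, we may assume $5k\le\kappa n/8$.

If $c(\kappa)$ is small, then with probability at least $0.9$ the clean sample has the following properties.

1. Each $h\in H$ with $\|h\|=r$ has at least $\kappa n/4$ indices with $|h(X_i)|\ge\kappa r/2$ and $|\xi_i|\le\sigma$.
2. Each $h\in H_r$ has $\sum|h(X_i)|\le2nr$ and $|\sum\rho'(\xi_i)h(X_i)|\le C\tau rn\delta$.
3. Each $h\in H_r$ has $\sum_{U}|h(X_i)|\le Crn\delta$ for all index sets $U$ with $|U|\le5k$.
4. The class $H_r/r$ satisfies (7).

The first property is the small-ball argument of Mendelson (2015). Take a piecewise linear function of $|h|/r$ that rises from 0 at $\kappa/2$ to 1 at $\kappa$, and multiply it by the indicator of $|\xi|\le\sigma$. Its sum over the sample has mean at least $\kappa n/2$, and by contraction its expected uniform deviation is at most $C\sqrt{dn}$. Markov's inequality finishes the argument. The second property follows in the same way, using the symmetry of $\xi$ and $|\rho'|\le2\tau$. The third follows from (1) and a union bound over $e^{CkL}$ sets and sign patterns. The fourth was proved in Lemma 2.

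Put $b=\kappa^2nr/32$ and
$$H(S)=\Big\{h\in H:\sum_{i\in S}|h(x_i)|\le b\Big\}.$$
If $S$ omits at most $4k$ indices, property 1 gives $\sum_S|h(x_i)|\ge2b$ whenever $\|h\|=r$. Since $H$ is convex and contains zero, this implies $H(S)\subset H_r$.

Run the screen of section 4.1 on the class $H(S)/r$, recomputing the $\hat N(T)$ after each deletion. By induction and property 4, at least a quarter of each deleted set consists of outliers, so at most $4k$ indices are deleted. For the final $S$, (8) gives $\sum_{S\cap O}|h(x_i)|\le Crn\delta$ on $H(S)$. Rescaling any $h\in H$ into $H(S)$ yields
$$\sum_{S\cap O}|h(x_i)|\le C\delta\Big(nr+\sum_S|h(x_i)|\Big).$$
For $h\in H_r$, the clean points contribute at most $2nr$ to the last sum. As $\delta$ is small, we conclude that $\sum_{S\cap O}|h(x_i)|\le Crn\delta$ on all of $H_r$.

Let $\Phi(f)=\sum_S\rho(y_i-f(x_i))$, and consider $f=f^*+h\in\mathcal F$ with $\|h\|=r$. By convexity, each clean index contributes at least $-\rho'(\xi_i)h(X_i)$ to $\Phi(f)-\Phi(f^*)$. At least $\kappa n/8$ of the indices in property 1 lie in $S\setminus O$. Each of them contributes a further $\kappa^2r^2/4$, because $\rho$ is quadratic within distance $r$ of $\xi_i$. Properties 2 and 3 bound the sum of the linear terms, and each outlier contributes at least $-2\tau|h(x_i)|$. Hence
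$$\Phi(f)-\Phi(f^*)\ge\kappa^3nr^2/32-C\tau rn\delta\ge\kappa^3nr^2/64.$$
By convexity the same bound holds when $\|h\|\ge r$. Any $\hat f\in\mathcal F$ that minimizes $\Phi$ to within less than this amount has $\|\hat f-f^*\|<r$. The Frank–Wolfe algorithm finds one with a number of calls polynomial in $1/\kappa$ and $K/r$.

It remains to compute the $\hat N(T)$. For $T\subset S$ and signs $s_i$, the supremum of $\sum_Ts_ih(x_i)$ over $H(S)$ equals the supremum over $H$ of
$$\sum_Ts_ih(x_i)-\Big(\sum_S|h(x_i)|-b\Big)_+,$$
because rescaling $h$ into $H(S)$ loses no more than the penalty. This objective is concave and $2\sqrt n$-Lipschitz, on a set of diameter at most $4K\sqrt n$. A linear function is optimized over $H$ with two calls. The Frank–Wolfe algorithm, applied to the Moreau envelope of the objective, therefore attains accuracy $r$ with a number of calls polynomial in $n$ and $K/r$. There are at most $n+1$ rounds of screening, and the result follows. $\diamondsuit$
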